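# Learning Hierarchical Models of Any Depth from a Constant Number of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to predict the root of a latent tree model from a number of samples that depends on neither the size nor the depth of the tree. The tree is given, but every vertex has its own unknown rule. Under non-degeneracy conditions, our predictor matches a Bayes predictor that knows all the rules and faces slightly more noise. For Potts models this holds up to the exact reconstruction threshold, including beyond the Kesten–Stigum bound. Earlier guarantees for learning noisy models of this kind need at least logarithmically many samples. Our tool is the three-view moment structure of Steinhardt and Liang, applied at every vertex to whatever has been learned below it. With so few samples, a constant fraction of the vertices can be trained wrongly, and we prove that such faults are repaired higher in the tree. We also prove that the number of samples must diverge polynomially as the Ising model approaches its threshold.

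## 1 Introduction

How many examples does it take to learn inference in a deep generative model? Suppose that a label at the root of a tree generates hidden states at its children, which generate states at their children, down to $n$ observed leaves. If the rules are known, belief propagation predicts the label optimally. We study *hidden-state inference with unknown parameters* (Mossel, Roch and Sly, 2013), where the rules must be learned from independent samples.

Mossel, Roch and Sly use $O(\log^2 n)$ samples, for reversible models on balanced trees in the Kesten–Stigum regime, where linear estimators of the root work. They ask whether $O(\log n)$ samples suffice and whether general trees can be handled. An earlier paper of theirs (2011) asks whether learning remains possible throughout the larger regime in which belief propagation works. Those questions include recovering the tree, which takes $\Omega(\log n)$ samples by a counting argument. That argument does not apply to inference on a given tree, leaving open whether depth has any statistical cost of its own.

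We show that, away from the threshold, it has none. For a concrete case, take a $d$-ary tree with $k$ states. Each edge copies its parent with an unknown probability, otherwise draws a uniform state, and then applies an unknown permutation. Suppose that the copy probabilities are bounded away from $1$ and exceed, by a fixed margin, the threshold at which the root can be predicted with full knowledge of the model. Then a constant number of samples suffices at every depth. Our general theorem covers irregular trees, rules with no symmetry, and children that are dependent given their parent.

Why do existing analyses need more? The root is only weakly correlated with each leaf, so one has to learn layer by layer. One then requires all of the roughly $n$ local estimates to be accurate, which costs a factor of $\log n$. Drawing fresh data for each layer can cost another. With constantly many samples, some local estimates will be useless, all will be slightly wrong, and each sample will be reused at every vertex.

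We start from an idea of Steinhardt and Liang (2016). Given three conditionally independent views of a hidden label, observable moments reveal how well a predictor tracks the label. The moment equations hold however the predictor was produced, and the cost of estimating them does not depend on its number of parameters. In a tree, sibling subtrees supply the views. We can therefore treat everything learned below a vertex as a black box and measure what it actually says about that vertex. Our main technical step shows that a small margin in the noise level then absorbs both the small errors and the occasional complete failures.

Section 2 gives the algorithm and main theorem, and Section 3 extends them. Section 4 removes the need for labels. Section 5 gives lower bounds. Complete proofs are in the appendices.

**Related Work.** For discretized edge lengths, $O(\log n)$ samples suffice to learn a tree in the Kesten–Stigum regime (Daskalakis et al., 2011; Roch, 2010; Roch and Sly, 2017). Mossel et al. (2011) go beyond that regime for Potts models with many states. Mossel (2016) introduced unknown edge permutations as a model of deep learning, again with logarithmically many samples. These papers also recover the tree, which we do not. For general rules, known bounds are polynomial in $n$ (Mossel and Roch, 2006; Mei, 2024). For the ferromagnetic Ising model, recursive majority needs no parameters (Mossel, 2004), and belief propagation tolerates inexact ones at low noise (Clancy et al., 2025).

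Grouping symbols by their contexts is an old method (Brown et al., 1992), and predicting one view from another is analyzed by Lee et al. (2021). Cagnetta et al. (2024) study such grouping in random grammars. Closest to us in spirit, Korchinski et al. (2026) obtain nearly depth-independent sample complexity by predicting learned latent symbols. Their grammars are unambiguous and share rules within a layer. Our hidden states remain uncertain even when the model is known, and no rules are shared.

Our analysis uses the comparison of experiments (Blackwell, 1953). Quantized belief propagation with known parameters was studied by Jain et al. (2019) and Gu et al. (2020). The principle that single faults can be corrected while double faults are rare is due to von Neumann (1956).

## 2 Framework and Learning Algorithm

We are given a tree with root $o$ and $n$ leaves, whose internal vertices have between $2$ and $d$ children. Each vertex has a state $y_v\in[k]$, with marginal law $\pi_v$. Given $y_v$, the tuple of states at the children of $v$ is drawn from an unknown rule $P_v(\cdot\mid y_v)$. The input $x$ consists of the leaf states, and the label is $y_o$.

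A *channel* is a row-stochastic matrix with $k$ rows. We measure how well it distinguishes its inputs by
$$\sigma(W)=\min_{\|z\|_1=1}\|z^\top W\|_1 .$$
Our first assumption provides three views and excludes degenerate rules. Fix $\lambda,p\in(0,1)$.

**Assumption 1 (Three views).** Every vertex other than the root and the leaves has at least two siblings. For any siblings $c\ne c'$, the channel $J_{cc'}$ from $y_c$ to $y_{c'}$ has $\sigma(J_{cc'})\ge\lambda$. Moreover, $\pi_v(y)\ge\lambda$ and $P_v(a\mid y)\ge p\,P_v(a\mid y')$ for all $v,a,y,y'$.

For $\eta\in(0,1)$, the *noisy model* redraws each internal state from its marginal with probability $\eta$ before generating the children. Let $S_v=(1-\eta)I+\eta\mathbf 1\pi_v^\top$. In the noisy model, the channel from $y_v$ to the leaves below $v$ is
$$N_v=S_vP_v\bigotimes_{c\text{ child of }v}N_c,\qquad N_v=I\text{ at a leaf}.\tag{1}$$

**Assumption 2 (Recoverability).** For every $v$, $\sigma(N_v)\ge\lambda$.

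In words, someone who knew all the rules could infer something about each hidden state, with a little room to spare. Appendix E verifies the following examples. Extension 1 covers their binary cases.

**Example 1 (Kesten–Stigum regime).** Every internal vertex has at least $b\ge3$ children, independent given their parent. Each edge has its own transition matrix, with entries bounded below, and the root prior is bounded below. The conditional expectation operator of each edge, from $L^2(\pi_c)$ to $L^2(\pi_v)$, has all singular values at least $\theta$. If $b\theta^2>1$, both assumptions hold with constants independent of the tree.

**Example 2 (Scrambled Potts model).** Every internal vertex has $d\ge3$ children, and the root is uniform. Independently, each edge $e$ copies its parent with probability $\theta_e\in[\theta,\theta_{\max}]$, where $\theta_{\max}<1$. Otherwise it draws a uniform state. It then applies a fixed unknown permutation. Let $\theta_c$ be the reconstruction threshold of the $k$-state Potts model on the $d$-ary tree. If $\theta>\theta_c$, both assumptions hold with constants independent of the depth. For $k\ge5$ this includes values with $d\theta^2<1$ (Sly, 2011).

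The algorithm gives each sample a short code $U_v$ at each vertex. It merges two code values when they make similar predictions about the codes of the siblings. It has a radius $\rho$ and an integer $K\ge k$ as parameters, which are set in (4).

> **Algorithm 1.**
>
> **Input:** inputs $x^{(1)},\dots,x^{(m)}$, and labels for the first $m/2$.
>
> 1. At each leaf $v$, set $U_v=y_v$.
> 2. Visit the internal vertices $v$ from the bottom up. For a leaf child $c$, let $\psi_c$ be the identity. For every other child $c$:
>    - Call a value $u$ of $U_c$ *rare* if its frequency is below $\rho/K^d$. For every other $u$, compute the empirical law $\hat g_u$ of the siblings' codes $(U_{c'})_{c'\ne c}$ given $U_c=u$.
>    - Scan the non-rare values in a fixed order. Assign $u$ to the first center $u'$ with $\|\hat g_u-\hat g_{u'}\|_1\le\rho$. If there is none, make $u$ a center, up to a limit of $K-1$ centers.
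>    - Put all remaining values in cluster $K$. Let $\psi_c(u)$ be the cluster of $u$.
>
>    Then set $U_v=(\psi_c(U_c))_c$ for each sample.
> 3. Choose a function of $U_o$ that minimizes the loss on the labeled samples.
>
> **Output:** its predictions on the unlabeled samples.

**Caveat: The test point joins the batch.** The codes are computed jointly for all $m$ inputs. To predict on a new input, we place it in the unlabeled half and run the algorithm. We make no claim about maps $\psi_c$ that were frozen beforehand.

Fix a loss $\ell(a,y)\in[0,1]$ on a finite set of predictions, and let $R^\eta$ be the Bayes risk of the noisy model.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There is a constant $C$, depending only on $k,d,p$, with the following property. For $\epsilon,\beta\in(0,1)$ and any even number*
$$m\ \ge\ \Big(\frac{2}{\epsilon\eta\lambda}\Big)^{C}\log\frac2\beta\tag{2}$$
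*of i.i.d. samples, with probability at least $1-\beta$ the average loss of Algorithm 1 on the unlabeled samples is at most $R^\eta+\epsilon$. The running time is $n\cdot\mathrm{poly}(m)$.*

By symmetry, the expected loss on a single new input is at most $R^\eta+\epsilon+\beta$. Neither $n$ nor the depth appears in (2), although the model has order $n$ unknown parameters.

The parameter $\eta$ is the margin that pays for not knowing the rules. The parameter $\lambda$ controls how much one view reveals about another. Section 5 shows that a polynomial cost is unavoidable when these tend to zero together. The parameter $p$ sets how quickly the influence of a single vertex decays with distance.

**Proof of Theorem 1.** We outline the argument here and give it in full in Appendix B. Let $W_v(u\mid y)$ be the fraction of samples with $U_v=u$ among those with $y_v=y$. The algorithm never sees this *empirical channel*.

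Each code depends only on the data in its own subtree and treats the samples symmetrically. Hence the empirical law of sibling codes approximately factors:
$$\hat{\mathbf P}\big((U_c)_c=u\big)\approx\sum_{y,a}\pi_v(y)P_v(a\mid y)\prod_cW_c(u_c\mid a_c).\tag{3}$$
This is the counterpart of Steinhardt and Liang's moment equations. It holds however badly the lower layers have overfit. If some sibling has a well-conditioned channel, (3) implies that values with similar contexts have similar posteriors for $y_c$. Merging them then raises the Bayes risk, for every loss at once, by a factor close to $1$. With three views, such a sibling exists even when one view has failed.

These factors would still compound over the tree. Call $v$ *good* if, for every loss, the risk of $W_v$ is at most $1/(1-\delta)$ times that of $N_v$. Equivalently, $W_v$ is at least as informative as $N_v$ once an oracle reveals $y_v$ with probability $\delta$. Now consider the vertices a fixed distance $L$ below $v$. Revealing one or two of them barely moves the posterior of $y_v$, and the noise $S_v$ outweighs that gain. One bad vertex and one call to the oracle are therefore free, while two calls have probability $O(\delta^2)$.

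It follows that $v$ is good unless sampling fails nearby or two of these descendants are bad. The failure probabilities satisfy $\beta_v\le O(\max_f\beta_f^2)+e^{-\Omega(m)}$, so they stay small at every depth.

## 3 Extensions

**Extension 1 (Binary Trees).** Consider a binary tree whose children are independent given their parent. Suppose that each edge has $\sigma\ge\lambda$ in both directions, and that both assumptions hold apart from the number of siblings. Marginalize out the internal vertices of odd depth. Every remaining internal vertex other than the root now has at least two siblings.

Siblings are at most four edges apart, and $\sigma(AB)\ge\sigma(A)\sigma(B)$, so their channels have $\sigma\ge\lambda^4$. The composite rules inherit the bound involving $p$. Omitting the noise at the removed vertices can only improve each $N_v$, by facts (F1)–(F3) of Appendix A. Thus Theorem 1 applies with $d=4$ and with $\lambda^4$ in place of $\lambda$. In particular, both examples extend to binary trees.

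**Extension 2 (The True Bayes Risk).** In Example 2, let the tree be complete and let all $\theta_e$ equal $\theta$. The Bayes error is nondecreasing in the depth; call its limit $R^*(\theta)$. The noise at a non-root vertex can be moved into its incoming edge, so
$$R^\eta\le R^*((1-\eta)\theta)+\eta .$$
By (F1) and (F2), $R^*$ is monotone and hence has at most countably many discontinuities. For every other $\theta\in(\theta_c,1)$ and every $\epsilon>0$, constantly many samples therefore give error at most $R^*(\theta)+\epsilon$ at all depths.

**Extension 3 (Other Hidden States).** The code $U_v$ uses no labels and no data outside the subtree of $v$. Theorem 1 applies to that subtree, so the same pass yields a representation for predicting any chosen $y_v$ from its leaves.

**Summary.** The guarantee covers binary trees and all hidden vertices. For Potts models, it reaches the limiting Bayes error at all but countably many parameters above the threshold.

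## 4 From Learning to Estimation

Algorithm 1 uses labels only in its last step. Steinhardt and Liang showed how conditionally independent views can replace labels, up to a renaming of the classes. Applying their idea to our learned codes gives a predictor together with an estimate of its error.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\ell$ be the $0/1$ loss. Suppose that the root has at least three children, independent given $y_o$, and that each channel $M_c$ from $y_o$ to a child has $\sigma(M_c)\ge\lambda$. There is an $m_0=m_0(k,d,p,\lambda,\eta,\epsilon)$ with the following property. From $m\ge m_0\log(2/\beta)$ unlabeled samples we can compute predictions $\hat y^{(i)}$ and a number $\hat R$ such that, with probability at least $1-\beta$, some permutation $\varpi$ of $[k]$ satisfies*
$$\mathrm{err}:=\frac1m\sum_{i=1}^m\mathbb 1\{\varpi(\hat y^{(i)})\ne y_o^{(i)}\}\le R^\eta+\epsilon,\qquad|\hat R-\mathrm{err}|\le\epsilon .$$

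**Interpretation.** In Steinhardt and Liang's setting, estimating the risk has dimension-free cost, while learning typically needs a number of samples proportional to the number of parameters. When conditional independence holds at every scale, learning is dimension-free too. The proof, in Appendix C, uses compactness and does not give an explicit $m_0$.

## 5 Lower Bounds

Could one fixed sample size work all the way to the threshold? Consider the complete ternary tree of depth $t$, with states $\pm1$ and a uniform root. Each edge is an independent binary symmetric channel whose correlation is $\theta$ or $-\theta$, with unknown sign. With known signs, the root can be predicted better than chance at all depths whenever $3\theta^2>1$.

**Theorem 3.** *Let $3\theta^2=1+\alpha$, where $0<\alpha\le1/20$.*

*(a) With $\alpha^{-O(1)}$ samples, Algorithm 1 has expected error at most $1/2-\alpha/48$, for every depth and all signs.*

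*(b) Let $m\le1/(30\alpha)$. Give any learner $m$ inputs and the labels of the first $m-1$. Its error on the last label, averaged over uniformly random signs, tends to $1/2$ as $t\to\infty$.*

Thus $\alpha^{-\Theta(1)}$ samples are necessary and sufficient for any advantage that persists with depth. The proof is in Appendix D.

The same model shows that the tree has to be given. With random signs, the vector of $m$ states evolves along each edge by an ergodic Markov chain whose nontrivial eigenvalues are at most $\theta^2$ in modulus. If the leaves are also randomly permuted, the data reveal only how many leaves carry each vector. Mossel and Peres (2003) prove that, on a $b$-ary tree, these counts are asymptotically independent of the root when the second eigenvalue satisfies $b|\lambda_2|^2<1$. Here $3\theta^4<1$, so no constant $m$ suffices.

## 6 Discussion

We have shown that, on a given tree and with any fixed margin of noise, the sample complexity of learning hidden-state inference is bounded independently of depth. Conditional independence lets each vertex measure the codes it receives, and the margin keeps the remaining errors from spreading.

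The main limitation is quantitative. The exponent $C$ grows with $k$, $d$ and $1/p$, and our constants are far from practical. We close with two questions.

**Open question.** Can the sample size be polynomial in $k$ while remaining independent of $n$?

**Open question.** Do constantly many samples suffice when only the left-to-right order of the leaves is known, as in a sentence?

## A Details of Comparing Channels

Let $\mathcal H$ be the set of nonnegative, concave, positively homogeneous functions on $\mathbb R_+^k$. Such functions are superadditive, and hence monotone. For a channel $W$ with columns $w_u$, define
$$R_h(W)=\sum_uh(w_u).$$
For $h(x)=\min_a\sum_y\pi(y)\ell(a,y)x_y$, this is the Bayes risk under the prior $\pi$.

We call $W$ *$\kappa$-competitive* with $W'$ if $R_h(W)\le\kappa R_h(W')$ for all $h\in\mathcal H$. For matrices, $\|\cdot\|_1$ is the sum of the absolute entries. Let
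$$\mathcal C=\{x\ge0:\min_yx_y\ge p\max_yx_y\}.$$
This convex cone contains the columns of every $P_v$ and $S_vP_v$. We use five facts.

**(F1)** *$W$ is $1$-competitive with $W\Lambda$ for every stochastic matrix $\Lambda$.*

This follows from superadditivity. In particular, $I$ is $1$-competitive with every channel. Also, $W$ is $1$-competitive with $S_vW=W\big((1-\eta)I+\eta\mathbf 1\pi_v^\top W\big)$.

**(F2)** *Fix $h$, a channel $Q$, and channels $W_2,\dots,W_j$. There is an $h'\in\mathcal H$ with $R_h(Q(W_1\otimes\dots\otimes W_j))=R_{h'}(W_1)$ for all $W_1$.*

Take $h'(w)=\sum h(Q(w\otimes w_2\otimes\dots\otimes w_j))$, summing over the columns of the other factors. Thus inequalities between risks that hold for all $h$ can be applied one factor at a time. In particular, competitive ratios multiply.

**(F3)** *If $W$ is $(1+\zeta)$-competitive with $W'$, where $\zeta\ge0$, then $\sigma(W)\ge\sigma(W')-\zeta$.*

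For $\|z\|_1=1$, use $h(x)=\sum_y|z_y|x_y-|z^\top x|$. It satisfies $R_h(W)=1-\|z^\top W\|_1$.

**(F4)** *If $(1-\delta)R_h(W)\le R_h(N)$ for all $h$, then $(1-\delta)R_h(W)+\delta R_h(I)\le R_h(N)$ for all $h$.*

Apply the hypothesis to $h(x)-\sum_yh(e_y)x_y$, where the $e_y$ are the standard basis vectors. This function lies in $\mathcal H$, and its risk on any channel $V$ is $R_h(V)-R_h(I)$.

**(F5)** *If the columns of $V$ lie in $\mathcal C$, then any channel $V'$ of the same size is $(1+\|V'-V\|_1/p^2)$-competitive with $V$.*

Let $x\in\mathcal C$, $x'\ge0$ and $\Delta=\|x'-x\|_\infty$. If $x\ne0$, then $x'\le(1+\Delta/\min_yx_y)x$ and $h(x)\le h(\mathbf 1)\max_yx_y$. Hence $h(x')\le h(x)+\Delta h(\mathbf 1)/p$, which also holds for $x=0$. Now sum over the columns and use $R_h(V)\ge h(\mathbf 1)\sum_u\min_yV(u\mid y)\ge p\,h(\mathbf 1)$.

## B Proof of Theorem 1

**Constants and notation.** Set
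$$\begin{gathered}
L=1+\Big\lceil\frac1{2p}\log\frac{32}{\eta\lambda^2p}\Big\rceil,\qquad D=d^L,\qquad\delta=\min\Big\{\frac\epsilon8,\frac{\lambda}{12D^2}\Big\},\qquad\xi=\frac{\delta}{2D},\\
\rho=\frac{\xi p^2\lambda^3}{11kd},\qquad K=\big\lceil(3k/\rho)^k\big\rceil,\qquad\gamma=\frac{\rho^2}{16K^d},\\
Z=(d+1)k^{d+1}K^{d^2},\qquad s=\frac{p\gamma}{Z},\qquad\tau=2Ze^{-ms^2}.
\end{gathered}\tag{4}$$
For fixed $k,d,p$, the quantities $D$, $Z$ and $1/s$ are polynomially bounded in $1/(\epsilon\eta\lambda)$. For large enough $C$, condition (2) therefore gives $\tau\le\beta/(4D^3)$. We also have
$$(1+\xi)^D(1-\delta)^{-D}\le e^{3D\delta}\le1+\lambda/2.\tag{5}$$

Write $\mathbf y_v\in[k]^m$ for the states at $v$ across the samples, and $\hat\pi_v$ for their empirical law. Each code takes at most $K^d$ values. At a leaf, put $W_v=I$. Elsewhere, rows of $W_v$ for states that do not occur are set to a fixed distribution. We say that:

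- $v$ is *typical* if $\|\hat\pi_v-\pi_v\|_1\le\gamma$;
- $v$ is *good* if $(1-\delta)R_h(W_v)\le R_h(N_v)$ for all $h\in\mathcal H$, and *bad* otherwise.

Leaves are always good. For internal $v$, let $E_v$ be the event that the empirical law of $(y_v,(y_c)_c,(U_c)_c)$ is within $p\gamma$ in $\ell^1$ of
$$\hat\pi_v(y)P_v(a\mid y)\prod_cW_c(u_c\mid a_c),\tag{6}$$
where $c$ ranges over the children of $v$.

**The moment equations.** We first show that reusing the samples does no harm.

**Lemma 1.** *For every value of $\mathbf y_v$, we have $\mathbf P(E_v\mid\mathbf y_v)\ge1-\tau$. If $v$ is typical and $E_v$ holds, then its children are typical.*

*Proof.* Given $\mathbf y_v$, the tuples of child states are independent across samples. By Hoeffding's inequality, the frequency of each $(y,a)$ is within $s$ of $\hat\pi_v(y)P_v(a\mid y)$, except with probability $2e^{-2ms^2}$.

Condition also on all the $\mathbf y_c$. The data in different child subtrees are now independent. The law of the data below $c$ is invariant under permutations of the samples that preserve $\mathbf y_c$. The codes $U_c$ are computed from those data alone, and permuting the samples permutes the codes. Hence, given also all the $W_c$, the code vectors of the children are independent. Each is a uniformly random arrangement of prescribed counts within the classes $\{i:y_c^{(i)}=a_c\}$.

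Reveal these vectors one child at a time. Before revealing the $j$th, consider the set $\mathcal I$ of samples with given values $(y,a,u_1,\dots,u_{j-1})$. The number of them that receive code $u_j$ is hypergeometric, with mean $|\mathcal I|\,W_{c_j}(u_j\mid a_j)$. By Hoeffding's inequality for sampling without replacement, it deviates by more than $sm$ with probability at most $2e^{-2ms^2}$.

There are at most $Z$ deviation events in total. If none occurs, each of the at most $Z/(d+1)$ final frequencies is within $(d+1)s$ of (6). The $\ell^1$ error is then at most $Zs=p\gamma$.

For the second claim, let $M$ be the channel from $y_v$ to $y_c$. Every row of $M$ dominates $p$ times its first row, so $M$ contracts differences of distributions by a factor of $1-p$. Therefore $\|\hat\pi_c-\pi_c\|_1\le p\gamma+(1-p)\gamma=\gamma$. ∎

**One step of the algorithm.** Next we bound the information lost by clustering.

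**Lemma 2.** *Suppose that $v$ is typical, that $E_v$ holds, and that $\sigma(W_c)\ge\lambda/2$ for all but at most one child $c$. Then $W_v$ is $(1+\xi)$-competitive with $V=P_v\bigotimes_cW_c$.*

*Proof.* Let $q$ be the law (6) with $\pi_v$ in place of $\hat\pi_v$. It is within $2\gamma$ of the empirical law.

Fix a non-leaf child $c$. Under $q$, the code $U_c$ is independent of the siblings' codes given $y_c$. Let $G$ be the channel from $y_c$ to those codes. Since $c$ has at least two siblings, some sibling $c'$ has $\sigma(W_{c'})\ge\lambda/2$. Hence
$$\sigma(G)\ge\sigma(J_{cc'}W_{c'})\ge\lambda^2/2 .$$

Let $r(u)=q(U_c=u)$, and let $b_u$ be the posterior of $y_c$ given $U_c=u$ under $q$. The conditional law of the siblings' codes is $b_u^\top G$. For nonzero vectors $x,x'\ge0$, normalizing both to sum to one leaves them at distance at most $2\|x-x'\|_1/\|x\|_1$. So each non-rare $u$ has $r(u)>0$ and
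$$\|\hat g_u-b_u^\top G\|_1\le4\gamma K^d/\rho\le\rho/4.\tag{7}$$

By (7), values whose $\hat g_u$ are more than $\rho$ apart have posteriors more than $\rho/2$ apart. A grid of side $\rho/(2k)$ shows that such a separated set has at most $(1+2k/\rho)^k<K$ elements. The limit on centers therefore never excludes a value, and cluster $K$ contains only rare values. Their total $r$-mass is at most $\rho+2\gamma$. Again by (7), two values in any other cluster have posteriors within $2.5\rho/\sigma(G)\le5\rho/\lambda^2$ of each other.

Let $\Psi_c$ be the matrix of $\psi_c$. Let $\Phi_c$ be the stochastic matrix that draws a value from a given cluster with probability proportional to $r$, with arbitrary rows for clusters of zero mass. Put $\bar W_c=W_c\Psi_c\Phi_c$. If $\bar b_u$ is the $r$-weighted average posterior in the cluster of $u$, then $\pi_c(y)\bar W_c(u\mid y)=r(u)\bar b_u(y)$. Consequently,
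$$\lambda\|\bar W_c-W_c\|_1\le\sum_ur(u)\|\bar b_u-b_u\|_1\le\frac{5\rho}{\lambda^2}+2(\rho+2\gamma)\le\frac{10\rho}{\lambda^2}.$$
For a leaf child, take $\Psi_c=\Phi_c=I$.

Let $\hat V$ be the empirical channel from $y_v$ to $(U_c)_c$. Since $\hat\pi_v\ge\lambda/2$, the event $E_v$ gives $\|\hat V-V\|_1\le2\gamma/\lambda$. With $\Psi=\bigotimes_c\Psi_c$ and $\Phi=\bigotimes_c\Phi_c$, we have $W_v=\hat V\Psi$, and
$$\|W_v\Phi-V\|_1\le\|\hat V-V\|_1+k\sum_c\|\bar W_c-W_c\|_1\le\frac{11kd\rho}{\lambda^3}=\xi p^2 .$$
The claim follows from (F1) and (F5). ∎

**Absorbing a small gain.** For positive vectors, Hilbert's projective distance is
$$d_H(x,x')=\log\max_{y,y'}\frac{x_yx'_{y'}}{x_{y'}x'_y}.$$
The next lemma says that the noise $S_v$ outweighs any observation that barely changes the posterior.

**Lemma 3.** *Let $V$ be a channel with columns $x_{a,u}$ and $\sigma(V)\ge\lambda/2$. Let $V_0$ have columns $x_u=\sum_ax_{a,u}$. Suppose that $d_H(x_{a,u},x_u)\le\eta\lambda^2/8$ whenever $x_{a,u}\ne0$. Then $V_0$ is $1$-competitive with $S_vV$.*

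*Proof.* Discard zero columns, and put
$$\mu_{a,u}=\pi_v^\top x_{a,u},\qquad\mu_u=\pi_v^\top x_u,\qquad\Delta_{a,u}=\frac{x_{a,u}}{\mu_{a,u}}-\frac{x_u}{\mu_u}.$$
The columns of a channel sum to $\mathbf 1$, so $\sum\mu_{a,u}=1$ and $\sum\mu_{a,u}\Delta_{a,u}=0$.

Both normalized vectors have $\pi_v$-mean one. Their coordinatewise ratios therefore lie between $e^{-\eta\lambda^2/8}$ and $e^{\eta\lambda^2/8}$. Since $\|x_u/\mu_u\|_1\le1/\lambda$, we get $\|\Delta_{a,u}\|_1\le\eta\lambda/4$. For $\|z\|_1=1$,
$$\|z^\top V_0\|_1\ge\|z^\top V\|_1-\sum_{a,u}\mu_{a,u}|z^\top\Delta_{a,u}|\ge\lambda/4 .$$

The convex set $\{V_0g:\|g\|_\infty\le1\}$ has support function $\|z^\top V_0\|_1$, so it contains $[-\lambda/4,\lambda/4]^k$. Hence there is a matrix $\Gamma$ with $V_0\Gamma=I$ whose entries are at most $4/\lambda$ in absolute value. In particular, $\|\Gamma\Delta_{a,u}\|_\infty\le\eta$. Define
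$$\Lambda(a,u\mid u')=(1-\eta)\frac{\mu_{a,u}}{\mu_u}\mathbb 1\{u'=u\}+\mu_{a,u}\Big(\eta+(1-\eta)(\Gamma\Delta_{a,u})_{u'}\Big).$$
These entries are nonnegative, and each row sums to one. Column $(a,u)$ of $V_0\Lambda$ is
$$(1-\eta)\mu_{a,u}\Big(\frac{x_u}{\mu_u}+\Delta_{a,u}\Big)+\eta\mu_{a,u}\mathbf 1=S_vx_{a,u}.$$
So $V_0\Lambda=S_vV$, and (F1) applies. ∎

**Repairing faults.** Fix an internal vertex $v$. Its *block* $\mathcal B$ consists of the internal vertices at distance less than $L$ below $v$, including $v$. Its *frontier* $F$ consists of the children of block vertices that are not in the block. Both sets have size at most $D$. Every non-leaf vertex of $F$ is at distance exactly $L$ from $v$.

**Lemma 4.** *Suppose that $v$ is typical, that $E_w$ holds for all $w\in\mathcal B$, and that at most one vertex of $F$ is bad. Then $v$ is good.*

*Proof.* Let $Q$ be the channel from $y_v$ to the frontier states that uses $P_v$ at $v$ and $S_wP_w$ at every other block vertex. Then $N_v=S_vQ\bigotimes_{f\in F}N_f$. For a set $A$ of non-leaf frontier vertices, let
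$$V^A=Q\bigotimes_{f\in F}V_f,\qquad V_f=I\text{ for }f\in A,\qquad V_f=W_f\text{ otherwise}.$$

*Step 1: $W_v$ is $(1+\xi)^D$-competitive with $V^\emptyset$.* Define $N'_f=W_f$ on $F$, and $N'_w=S_wP_w\bigotimes_cN'_c$ on $\mathcal B$. Let $n_w$ count the block vertices in the subtree of $w$. We show, from the frontier upward, that $W_w$ is $(1+\xi)^{n_w}$-competitive with $N'_w$. This is trivial on $F$.

Let $w\in\mathcal B$. It is typical by Lemma 1. At most one child of $w$ has a bad frontier vertex in its subtree. For every other child $c$, the induction hypothesis and (F2) make $W_c$ competitive with $N_c$, with ratio at most $(1+\xi)^D(1-\delta)^{-D}$. By (5), (F3) and Assumption 2, $\sigma(W_c)\ge\lambda/2$.

Lemma 2 and (F2) now show that $W_w$ is $(1+\xi)^{n_w}$-competitive with $P_w\bigotimes_cN'_c$. By (F1), it is also competitive with $N'_w$, with the same ratio. At $w=v$, the first of these channels is $V^\emptyset$.

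*Step 2: If $|A|\le2$ and $A$ contains every bad frontier vertex, then $V^\emptyset$ is $1$-competitive with $S_vV^A$.* By (F1) and (F2), $V^A$ is $(1-\delta)^{-D}$-competitive with $N_v$. So $\sigma(V^A)\ge\lambda/2$.

Write the columns of $V^A$ as $x_{a,u}$, where $a$ lists the states on $A$ and $u$ lists the other codes. Each column is a multilinear function of one input vector per frontier vertex. We pass from $x_{a,u}$ to $x_u=\sum_ax_{a,u}$ by changing the input at each $f\in A$ from $e_{a_f}$ to $\mathbf 1$. If $x_{a,u}\ne0$, the output stays nonzero throughout these changes.

With the other inputs fixed, the output is obtained from the input at $f$ by applying $L$ nonnegative matrices, one per ancestor in the block. All their columns lie in $\mathcal C$, whose $d_H$-diameter is at most $2\log(1/p)$. Birkhoff (1957) proved that a positive linear map whose image has diameter $\Delta$ contracts $d_H$ by a factor of $\tanh(\Delta/4)$. Zero columns can be dropped, because deleting coordinates does not increase $d_H$. Here the factor is at most $(1-p)/(1+p)\le e^{-2p}$.

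After the first matrix, the two vectors are within $2\log(1/p)$, and the remaining $L-1$ matrices contract this distance. Since there are at most two changes,
$$d_H(x_{a,u},x_u)\le4\log(1/p)\,e^{-2p(L-1)}\le\eta\lambda^2/8 .$$
By Lemma 3, the channel with columns $x_u$ is $1$-competitive with $S_vV^A$. That channel is obtained from $V^\emptyset$ by discarding the codes on $A$, so (F1) completes this step.

*Step 3.* Choose $A$ at random. Include the bad frontier vertex, if there is one, and include each good non-leaf frontier vertex independently with probability $\delta$. Apply (F4) at these good vertices and (F1) at the bad one, one factor at a time as in (F2). At leaves, $W_f=N_f$. We obtain
$$R_h(N_v)\ge\mathbf E_A\,R_h(S_vV^A).$$
Two or more good vertices are included with probability at most $D^2\delta^2/2\le\delta/2$. Otherwise Step 2 applies. Since risks are nonnegative,
$$R_h(N_v)\ge(1-\delta/2)R_h(V^\emptyset)\ge(1-\delta/2)(1+\xi)^{-D}R_h(W_v)\ge(1-\delta)R_h(W_v).\qquad∎$$

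**Bounding the failure probability.** Let $\beta_v$ be the maximum of $\mathbf P(v\text{ is bad}\mid\mathbf y_v)$ over typical $\mathbf y_v$. We claim that $\beta_v\le2D\tau$. This holds at the leaves, and we proceed by induction on height.

Fix a typical $\mathbf y_v$. By Lemma 1 and the Markov property, all the events $E_w$ with $w\in\mathcal B$ hold except with probability $D\tau$. When they hold, all frontier vertices are typical. By Lemma 4, $v$ can then be bad only if two frontier vertices are both typical and bad.

Whether $f$ is bad depends only on the states in its subtree. Given the states on $\mathcal B\cup F$, these subtrees are independent, and the law of each depends only on $\mathbf y_f$. Hence
$$\beta_v\le D\tau+\frac{D^2}2(2D\tau)^2\le2D\tau .$$
By Hoeffding's inequality, any given vertex is typical with probability at least $1-\tau$. So for every $v$,
$$\mathbf P(v\text{ is typical and good})\ge1-(2D+1)\tau.\tag{8}$$

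**Fitting the last layer.** Take $h(x)=\min_a\sum_y\pi_o(y)\ell(a,y)x_y$, so that $R_h(N_o)=R^\eta$ and $R_h(W_o)\le1$. If the root is good, then $R_h(W_o)\le R^\eta+\delta$. If it is also typical, some function of $U_o$ has average loss at most $R^\eta+\delta+\gamma$ on the whole batch.

The pairs $(y_o^{(i)},U_o^{(i)})$ are exchangeable. Given their multiset, the labeled half is therefore a uniform sample without replacement. By Hoeffding's inequality, its empirical law is within $\gamma$ of that of the batch, except with probability $\tau$. The same then holds for the other half.

The rule chosen in step 3 thus has loss at most $R^\eta+\delta+4\gamma\le R^\eta+\epsilon$ on the unlabeled half. The total failure probability is at most $(2D+2)\tau\le\beta$. Finally, there are fewer than $2n$ vertices, and each takes $\mathrm{poly}(m)$ time. ∎

## C Proof of Theorem 2

Keep $L,D,\delta,\xi,\rho,K,Z$ as in (4). Appendix B remains valid for any smaller $\gamma$, with $s$ and $\tau$ changed accordingly.

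Let $\Theta$ be the compact set of tuples $(\pi,(B_c)_c)$, with one channel $B_c$ into the code alphabet of each child of the root, such that $\pi\ge\lambda$ and $\sigma(B_c)\ge\lambda^2/2$. Each tuple defines a joint law $\pi(y)\prod_cB_c(u_c\mid y)$.

By Kruskal's theorem (1977), a sum of $k$ rank-one three-way tensors, with linearly independent factors in each mode, has a unique $k$-term decomposition up to order and scaling. Group the children into three nonempty sets. It follows that, on $\Theta$, the law of $u$ determines the joint law up to a permutation of $y$.

By compactness, we can choose $\gamma\le\delta$ so small that any two members of $\Theta$ whose $u$-marginals are within $4\gamma$ have joint laws within $\delta$ after a permutation. Only finitely many alphabet sizes and numbers of children can occur, so $\gamma$ does not depend on the tree.

For a suitable $m_0$, Lemma 1 and (8) show that, with probability at least $1-\beta$, the event $E_o$ holds and the root and its children are typical and good. Then $(\pi_o,(M_cW_c)_c)\in\Theta$ by (F3). Its joint law is within $2\gamma$ of the empirical law of $(y_o,(U_c)_c)$.

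Run steps 1 and 2 of Algorithm 1. Choose a member of $\Theta$ whose $u$-marginal is closest to the observed law of $(U_c)_c$. After a permutation, its joint law is within $\delta+2\gamma$ of the empirical joint law. Output the predictions of its Bayes rule, and let $\hat R$ be its Bayes error. Then $|\hat R-\mathrm{err}|\le\delta+2\gamma\le\epsilon$.

Since $U_o$ is a function of $(U_c)_c$, some rule based on these codes has empirical error at most $R^\eta+\delta+\gamma$. Therefore
$$\mathrm{err}\le R^\eta+\delta+\gamma+2(\delta+2\gamma)\le R^\eta+8\delta\le R^\eta+\epsilon.\qquad∎$$

## D Proof of Theorem 3

**Upper bound.** Take $\eta=\alpha/8$, so that $3\theta^2(1-\eta)^2\ge1+\alpha/2$. By Appendix E, the assumptions hold with $\lambda=\alpha/6$ and $p=1/125$. The two rows of $N_o$ are at total variation distance at least $\lambda$, so $R^\eta\le(1-\lambda)/2$. Apply Theorem 1 with $\epsilon=\lambda/4$ and $\beta=\lambda/8$.

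**Lower bound.** We show that the information first becomes small and then contracts, in the spirit of Janson and Mossel (2004).

With random signs, the vector of $m$ states follows a broadcast process on $\{\pm1\}^m$. Each edge multiplies the vector by a uniform global sign and flips each coordinate with probability $(1-\theta)/2$. Let $w_u$ be the columns of the channel from the root vector to the leaves at depth $t$. Regard them as functions on $\{\pm1\}^m$, with norms taken under the uniform measure. Then $\sum_u\|w_u\|_1=1$. Define
$$\chi_t=\sum_u\|w_u\|_2-1 .$$
By Cauchy–Schwarz, $\sum_u\|w_u-\mathbf Ew_u\|_1\le\sqrt{\chi_t(\chi_t+2)}$. If $\chi_t\to0$, the root vector is therefore asymptotically independent of the leaves. Its last coordinate is independent of the others, so this proves (b).

*The quantity $\chi_t$ becomes small.* For one sample with known signs, let $r_t$ be the mean square of the posterior mean of the root. It is nonincreasing in $t$. Suppose that two conditionally independent observations of a uniform bit have symmetrically distributed posterior means $X$ and $X'$. Their combined posterior mean $Y$ satisfies
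$$\mathbf E[1-Y^2]=\mathbf E\,\frac{(1-X^2)(1-X'^2)}{1+XX'}\ge\mathbf E[1-X^2]\,\mathbf E[1-X'^2].$$
The middle expectation takes $X$ and $X'$ to be independent, and the inequality follows by averaging over the sign of $X$.

Applying this twice gives $r_{t+1}\le1-(1-\theta^2r_t)^3\le(1+\alpha)r_t-2\theta^4r_t^2$. Hence $\lim_tr_t\le\alpha/(2\theta^4)\le4.5\alpha$. Choose $t_0\ge1$ with $r_{t_0}\le5\alpha$.

By the triangle inequality, revealing the signs can only increase $\chi_t$. Given the signs, the samples are independent, and the posterior density of the root vector has expected squared norm $(1+r_t)^m$. By Jensen's inequality,
$$\chi_{t_0}\le(1+5\alpha)^{m/2}-1\le e^{1/12}-1<0.1 .$$

*Once small, it contracts.* For $t\ge1$ every $w_u$ is an even function, because of the random signs. On even functions, an edge acts as the noise operator $T$, which multiplies Fourier coefficients of degree $j$ by $\theta^j$.

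Let $w\ge0$ be even, with $\|w\|_1=1$ and $\|w\|_2=z$. It has no coefficients of degree one, so
$$\|Tw\|_2\le\sqrt{1+\theta^4(z^2-1)}\le\sqrt{1+0.1225(z^2-1)},$$
where we used $\theta^2\le0.35$. The hypercontractive inequality $\|Tw\|_2\le\|w\|_{1+\theta^2}$ (Bonami, 1970), followed by Hölder's inequality, also gives
$$\|Tw\|_2\le z^{2\theta^2/(1+\theta^2)}\le z^{0.52}.$$
The first bound is convex in $z$ and the second is concave. Both equal $1$ at $z=1$ and are below $3.4$ at $z=9$. Using the first for $z\le9$ and the second for $z\ge9$ yields $\|Tw\|_2-1\le0.3(z-1)$. By homogeneity, $\sum_u\|Tw_u\|_2\le1+0.3\chi_t$.

The columns at depth $t+1$ are the products $(Tw_{u_1})(Tw_{u_2})(Tw_{u_3})$. The multiset of functions $Tw_u$ is invariant under translations of $\{\pm1\}^m$. We may therefore translate the three factors independently at random without changing the sum of the norms. By Jensen's inequality, the expected norm of such a product is at most the product of the norms. Hence
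$$\chi_{t+1}\le(1+0.3\chi_t)^3-1\le0.93\chi_t\qquad\text{whenever }\chi_t\le0.1 .$$
So $\chi_t\to0$. ∎

## E Details of the Examples

In both examples, if all edge entries are at least $p_0$, we can take $p=p_0^d$, and the non-root marginals are at least $p_0$. It remains to bound $\sigma$. The arguments below also apply with two children per vertex.

**Example 1.** We use the classical linear estimator (see Mossel and Peres, 2003). Consider a channel $W$ with input law $\pi$. Suppose that every function $g$ of the input has an estimator $\hat g$ with $\mathbf E[\hat g\mid y]=g(y)$ and $\mathbf E\hat g^2\le\kappa\|g\|_\pi^2$. We claim that
$$\sigma(W)\ge\pi_{\min}/\kappa.\tag{9}$$
Given $\|z\|_1=1$, take $g=z/\pi$, so that $\|g\|_\pi^2\ge1$. Since $|z^\top w_u|\le\pi^\top w_u/\pi_{\min}$, Cauchy–Schwarz gives
$$\|g\|_\pi^4=\Big(\sum_u\hat g(u)\,z^\top w_u\Big)^2\le\kappa\|g\|_\pi^2\,\frac{\|z^\top W\|_1}{\pi_{\min}},$$
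which proves (9). When $\kappa\ge1$, it suffices to construct estimators for mean-zero $g$. A channel between siblings has singular values at least $\theta^2$, so (9) applies to it with $\kappa=\theta^{-4}$.

For $N_v$, choose $\eta,\zeta>0$ with $b\theta^2(1-\eta)^2\ge1+\zeta$, and set $\kappa=(1+\zeta)/(\zeta(1-\eta)^2)$. At a leaf, take $\hat g=g$. At a vertex with $b'\ge b$ children and edge matrices $M_c$, put $g_c=M_c^{-1}g$ and
$$\hat g=\frac1{b'(1-\eta)}\sum_c\hat g_c .$$
For mean-zero $g$, this is unbiased in the noisy model. By induction, $\mathbf E\hat g_c^2\le\kappa\|g\|^2/\theta^2$. By conditional independence, $\mathbf E[\hat g_c\hat g_{c'}]=\|g\|^2$ for $c\ne c'$. Therefore
$$\mathbf E\hat g^2\le\frac1{(1-\eta)^2}\Big(\frac{\kappa}{b\theta^2}+1\Big)\|g\|^2\le\kappa\|g\|^2,$$
and (9) bounds $\sigma(N_v)$ from below.

**Example 2.** Renaming the states at each vertex removes the permutations and does not change $\sigma$. A Potts matrix with copy probability $\vartheta$ has $\sigma\ge\vartheta/2$, because its inverse has absolute row sums at most $2/\vartheta$. So channels between siblings have $\sigma\ge\theta^2/2$.

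Choose $\eta$ with $\theta'=(1-\eta)\theta>\theta_c$. Move the noise at each internal vertex below $v$ into its incoming edge. Then $N_v$ is $S_v$ times the channel of a Potts tree whose copy probabilities are all at least $\theta'$.

By (F1) and (F2), lowering these probabilities or extending the tree below its leaves only loses information. So $N_v$ is $1$-competitive with $S_vV$, where $V$ is the channel of a sufficiently deep complete tree with parameter $\theta'$.

Apply the maximum a posteriori rule to $V$, breaking ties uniformly. By symmetry, the result is a Potts matrix. Since $\theta'>\theta_c$, its copy probability is at least some $\vartheta>0$ that does not depend on the depth. By (F1) and (F3), $\sigma(N_v)\ge(1-\eta)\vartheta/2$. ∎
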